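\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\spanop}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Smoothed Krylov Estimate\\
for Delay Closure of the Semidiscrete Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Han, Xiu, and Zikatanov on approximation by smoothed semigroup Krylov spaces, which underlies their low-rank delay closure for the semidiscrete heat equation. As in their work, the diffusion matrix is symmetric positive definite and its eigenvalues obey a Weyl-type lower bound. The proof evaluates one scalar polynomial on the spectrum. It gives the original constants, uses no auxiliary lemmas, and does not need the original assumption that the leading modes are visible to the observable. Factoring the same polynomial gives a smaller constant. For the recurrence built from the exact leading eigenvalues and started from exact data, it also bounds the total error of autonomous prediction over all future samples.
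\end{abstract}

\section{Introduction}

A sensor in a diffusing medium records a single number at each instant. That number does not determine the next reading, but a short history of readings often does so to high accuracy. A delay closure expresses this fact as a recurrence in which the unobserved state does not appear.

This paper concerns the error of such recurrences for the system
\[
  \dot U=-A_hU,\qquad y=b^TU,
\]
in which $A_h$ is a symmetric positive-definite $N\times N$ matrix obtained by discretizing a diffusion operator. Liu and Xiu~\cite{LiuXiu} show that a linear observable obeys an exact delay equation, whose length can reach $N$. Much shorter memories are used with success in flow map learning~\cite{ChurchillXiu}. Han, Xiu, and Zikatanov~\cite{HXZ} account for this through the semigroup $\Phi_\tau=e^{-\tau A_h}$. Their main result~\cite[Theorem~4.5]{HXZ} bounds the distance from $\Phi_\tau^{s+k}b$ to the span of $\Phi_\tau^sb,\ldots,\Phi_\tau^{s+r-1}b$ by a quantity that decays exponentially in the smoothing index $s$. It assumes Weyl-type growth of the eigenvalues, and also visibility, meaning that $b$ has a nonzero component in each of the first $r$ eigenspaces. Their proof, the only one we know of, projects the Krylov vectors onto these components, proves that the projections form a basis, solves for coefficients in that basis, and estimates the discarded parts one at a time.

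We show that this construction can be omitted. The coefficients named in the theorem define a polynomial that vanishes at the $r$ largest distinct eigenvalues of $\Phi_\tau$, and the constant in the theorem bounds that polynomial on $[0,1]$. The estimate is then a single application of the Pythagorean theorem, and visibility plays no role.

The polynomial technique is not ours. Removing selected eigencomponents with a polynomial that vanishes at their eigenvalues is a standard step in the Lanczos convergence theory of Kaniel and Saad~\cite{Kaniel,Saad}, and Sidi~\cite{Sidi} analyzes Krylov methods started after a number of power iterations. The correspondence between recurrences and annihilating polynomials goes back to Prony~\cite{Prony}. In the prediction of linear systems, Hazan et al.~\cite{HLSZZ} and Marsden and Hazan~\cite{MarsdenHazan} use the fact that combining past outputs applies a polynomial to the transition matrix. Ran-Milo, Assos, and Hazan~\cite{RAH} use an autoregression to cancel a chosen group of modes. Our contribution is to observe that this technique proves the theorem of~\cite{HXZ} directly, with its exact constants and one hypothesis fewer.

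Section~\ref{sec:setup} fixes the notation and the assumptions. Section~\ref{sec:closure} contains the complete proof of the theorem and of the resulting closure bound. Section~\ref{sec:refine}, which is not needed for that proof, improves the constant and treats autonomous prediction with exact coefficients and exact starting data.

\section{Problem Setup}\label{sec:setup}

We keep the notation of~\cite{HXZ}. A spatial discretization of the heat equation $u_t=\nabla\cdot(a(x)\nabla u)$ on $(0,1)^d$, together with a linear observation, takes the form
\begin{equation}\label{eq:system}
  \dot U=-A_hU,\qquad y=b^TU,\qquad U(0)=U_0,
\end{equation}
with $U_0,b\in\mathbb R^N$. Two properties of $A_h$ are assumed throughout, as they are in~\cite{HXZ}. It is symmetric positive definite, and its eigenvalues $\lambda_{h,1}\le\cdots\le\lambda_{h,N}$ satisfy $\lambda_{h,j}\ge\widetilde c\,j^{2/d}$ with a mesh-independent constant $\widetilde c>0$. Deleting repetitions from this list cannot decrease its $j$th entry, so the distinct eigenvalues $\widetilde\lambda_1<\cdots<\widetilde\lambda_{\widetilde N}$ also satisfy
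\begin{equation}\label{eq:growth}
  \widetilde\lambda_j\ge\widetilde c\,j^{2/d},\qquad j=1,\ldots,\widetilde N.
\end{equation}

Fix a sampling interval $\tau>0$ and write
\[
  \Phi_\tau=e^{-\tau A_h},\qquad
  \mu_j=e^{-\tau\widetilde\lambda_j},\qquad
  y_k=y(k\tau)=U_0^T\Phi_\tau^kb.
\]
Then $1>\mu_1>\cdots>\mu_{\widetilde N}>0$. By the spectral theorem,
\begin{equation}\label{eq:spectral}
  b=\sum_{j=1}^{\widetilde N}b_j,\qquad
  \Phi_\tau b_j=\mu_jb_j,\qquad
  b_i^Tb_j=0\quad(i\ne j).
\end{equation}
Fix also an integer $1\le r<\widetilde N$, and let $P_r$ be the orthogonal projection onto $\spanop\{b_1,\ldots,b_r\}$. We use it only as notation for the tail $(I-P_r)b=\sum_{j>r}b_j$. The visibility assumption of~\cite{HXZ} requires $b_1,\ldots,b_r$ to be nonzero. Here any of them may vanish.

\section{Low-Rank Closure by a Residual Polynomial}\label{sec:closure}

\subsection{Approximation in the Smoothed Krylov Space}

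\begin{definition}[Smoothed Krylov space~\cite{HXZ}]
The space of order $r$ after $s\ge0$ smoothing steps is
\[
  \mathcal K_r^{(s)}(\Phi_\tau,b)=\spanop\{\Phi_\tau^{s+\ell}b:\ 0\le\ell\le r-1\}.
\]
\end{definition}

Let $Y$ be the $r\times r$ Vandermonde matrix with entries $Y_{\ell+1,j}=\mu_j^\ell$, where $0\le\ell\le r-1$ and $1\le j\le r$. Its nodes are distinct, so it is invertible. The following is Theorem~4.5 of~\cite{HXZ} with the visibility assumption removed.

\begin{theorem}[Smoothed Krylov estimate]\label{thm:main}
Let $A_h$ be symmetric positive definite and satisfy~\eqref{eq:growth}, let $1\le r<\widetilde N$, and let $b\in\mathbb R^N$ be arbitrary. For an integer $k\ge0$, put
\[
  v_k=(\mu_1^k,\ldots,\mu_r^k)^T,\qquad
  a^{(k)}=\bigl(a_0^{(k)},\ldots,a_{r-1}^{(k)}\bigr)^T=Y^{-T}v_k,\qquad
  \Gamma_{r,k}=1+\|a^{(k)}\|_1.
\]
For every integer $s\ge0$,
\begin{equation}\label{eq:main}
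\begin{split}
  \dist\bigl(\Phi_\tau^{s+k}b,\mathcal K_r^{(s)}(\Phi_\tau,b)\bigr)
  &\le\Gamma_{r,k}\,e^{-s\tau\widetilde\lambda_{r+1}}\|(I-P_r)b\|_2\\
  &\le\Gamma_{r,k}\,e^{-\widetilde cs\tau(r+1)^{2/d}}\|b\|_2,
\end{split}
\end{equation}
where the distance is Euclidean. Neither $a^{(k)}$ nor $\Gamma_{r,k}$ depends on $s$ or $b$, and
\begin{equation}\label{eq:factor}
  \Gamma_{r,k}\le1+\sqrt r\,\|Y^{-T}v_k\|_2\le1+r\|Y^{-1}\|_2.
\end{equation}
\end{theorem}

\begin{proof}
Consider the polynomial
\begin{equation}\label{eq:q}
  q_k(z)=z^k-\sum_{\ell=0}^{r-1}a_\ell^{(k)}z^\ell.
\end{equation}
The equation $Y^Ta^{(k)}=v_k$ says that $q_k(\mu_j)=0$ for $j\le r$, and the triangle inequality gives $|q_k|\le\Gamma_{r,k}$ on $[0,1]$. Hence, by~\eqref{eq:spectral},
\begin{equation}\label{eq:residual}
  \|\Phi_\tau^sq_k(\Phi_\tau)b\|_2^2
  =\sum_{j>r}\mu_j^{2s}\,q_k(\mu_j)^2\,\|b_j\|_2^2
  \le\Gamma_{r,k}^2\,\mu_{r+1}^{2s}\,\|(I-P_r)b\|_2^2.
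\end{equation}
The vector on the left is $\Phi_\tau^{s+k}b$ minus an element of $\mathcal K_r^{(s)}(\Phi_\tau,b)$. This proves the first inequality in~\eqref{eq:main}.

The second follows from~\eqref{eq:growth} and $\|(I-P_r)b\|_2\le\|b\|_2$. The definitions of $a^{(k)}$ and $\Gamma_{r,k}$ involve neither $s$ nor $b$. As in~\cite{HXZ}, \eqref{eq:factor} follows from the Cauchy--Schwarz inequality and $\|v_k\|_2\le\sqrt r$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Both proofs use the approximating vector specified by $a^{(k)}$. In~\cite{HXZ} it is reached by normalizing $b_1,\ldots,b_r$, factoring the coordinate matrix of the projected Krylov vectors into $Y$ and a diagonal matrix, deducing a spanning lemma~\cite[Lemma~4.4]{HXZ}, and cancelling the diagonal matrix from a linear system. These steps show that the coefficients are the only ones that remove the leading components, and this is where visibility is used. An upper bound on a distance needs just one candidate, so all four steps can be dropped.

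The original proof then splits the residual into $r+1$ projected vectors and applies a tail lemma~\cite[Lemma~4.1]{HXZ} to each. In~\eqref{eq:residual}, orthogonality is applied once to the whole residual. No splitting is needed, and $P_r$ is never commuted with $\Phi_\tau$.
\end{remark}

\subsection{The Delay Model}

For $k=r$, the polynomial~\eqref{eq:q} is monic of degree $r$ with roots $\mu_1,\ldots,\mu_r$. The delay coefficients $c_\ell=a^{(r)}_{r-1-\ell}$ of~\cite{HXZ} can therefore be read off from
\begin{equation}\label{eq:qr}
  q_r(z)=\prod_{j=1}^r(z-\mu_j)=z^r-\sum_{\ell=0}^{r-1}c_\ell z^{r-1-\ell}.
\end{equation}
We recover~\cite[Corollary~4.7]{HXZ}, again for arbitrary $b$.

\begin{corollary}[One-step closure error]\label{cor:closure}
With the hypotheses of Theorem~\ref{thm:main} and the coefficients~\eqref{eq:qr}, all integers $s\ge0$ and $n\ge s+r-1$ satisfy
\begin{equation}\label{eq:closure}
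  \Bigl|y_{n+1}-\sum_{\ell=0}^{r-1}c_\ell y_{n-\ell}\Bigr|
  \le\Gamma_{r,r}\,e^{-\widetilde cs\tau(r+1)^{2/d}}\|b\|_2\|U_0\|_2.
\end{equation}
\end{corollary}

\begin{proof}
The left side equals $|U_0^T\Phi_\tau^{\,n-r+1}q_r(\Phi_\tau)b|$. Apply the Cauchy--Schwarz inequality and~\eqref{eq:residual} with smoothing index $n-r+1\ge s$, and then use~\eqref{eq:growth}.
\end{proof}

\section{Refinements of the Closure Bound}\label{sec:refine}

The identity in~\eqref{eq:residual} involves $q_k$ only at points of $[0,\mu_r]$, where it can be far smaller than $\Gamma_{r,k}$. We now compute its maximum on that interval. For $k<r$, the polynomial $q_k$ has degree less than $r$ and $r$ roots, so it is zero.

\subsection{A Smaller Constant}

Let $H_i$ be the sum of all monomials of degree $i$ in $\mu_1,\ldots,\mu_r$, with $H_0=1$. Multiplication of geometric series gives
\begin{equation}\label{eq:generating}
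  \sum_{i\ge0}H_it^i=\prod_{j=1}^r\frac1{1-\mu_jt},\qquad|t|\le1.
\end{equation}
Identity~\eqref{eq:quotient} below is the classical formula for the divided difference of a power; see, for example,~\cite{deBoor}. Related symmetric-function formulas are applied to multistep autoregressive forecasts in~\cite{Vankadara}. We include the derivation.

\begin{lemma}[Maximum of the residual polynomial]\label{lem:max}
With the hypotheses of Theorem~\ref{thm:main}, for every $k\ge r$,
\begin{equation}\label{eq:gamma}
  \gamma_{r,k}:=\max_{0\le z\le\mu_r}|q_k(z)|
  =|a_0^{(k)}|=\mu_1\cdots\mu_r\,H_{k-r}.
\end{equation}
Thus $\Gamma_{r,k}$ may be replaced by $\gamma_{r,k}$ in~\eqref{eq:main} and~\eqref{eq:residual}, and $\Gamma_{r,r}$ by $\mu_1\cdots\mu_r$ in~\eqref{eq:closure}.
\end{lemma}

\begin{proof}
Since $q_k$ vanishes at $\mu_1,\ldots,\mu_r$, the quotient $g_k=q_k/q_r$ is a polynomial. By~\eqref{eq:q}, it differs from $z^k/q_r(z)$ by $O(1/z)$ as $z\to\infty$. By~\eqref{eq:generating}, $z^k/q_r(z)=\sum_{i\ge0}H_iz^{k-r-i}$ for $|z|\ge1$. Comparing polynomial parts yields
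\begin{equation}\label{eq:quotient}
  g_k(z)=\sum_{m=0}^{k-r}H_{k-r-m}\,z^m.
\end{equation}
The monomials of $\mu_r^mH_{k-r-m}$ form a subset of those of $H_{k-r}$, so $H_{k-r-m}\le\mu_r^{-m}H_{k-r}$. For $0\le z<\mu_r$ we therefore have
\[
  0\le g_k(z)\le H_{k-r}\sum_{m\ge0}\Bigl(\frac z{\mu_r}\Bigr)^m
  =\frac{\mu_rH_{k-r}}{\mu_r-z},
  \qquad
  |q_r(z)|\le(\mu_r-z)\prod_{j=1}^{r-1}\mu_j.
\]
Multiplying gives $|q_k(z)|\le\mu_1\cdots\mu_rH_{k-r}$, which also holds at the root $z=\mu_r$. There is equality at $z=0$, where $q_k(0)=-a_0^{(k)}$. The last assertion follows by using $|q_k(\mu_j)|\le\gamma_{r,k}$ for $j>r$ in~\eqref{eq:residual}.
\end{proof}

\subsection{Autonomous Prediction}

Corollary~\ref{cor:closure} supplies the true history to the recurrence at every step. In autonomous prediction, only the first $r$ values are supplied:
\begin{equation}\label{eq:rollout}
  \widehat y_n=y_n\quad(s\le n\le s+r-1),\qquad
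  \widehat y_{n+1}=\sum_{\ell=0}^{r-1}c_\ell\widehat y_{n-\ell}\quad(n\ge s+r-1).
\end{equation}

\begin{corollary}[Total prediction error]\label{cor:rollout}
With the hypotheses of Theorem~\ref{thm:main} and the coefficients~\eqref{eq:qr}, for every integer $s\ge0$ the sequence~\eqref{eq:rollout} satisfies
\begin{equation}\label{eq:total}
\begin{split}
  \sum_{n\ge s}|y_n-\widehat y_n|
  &\le\mu_{r+1}^s\Bigl(\prod_{j=1}^r\frac{\mu_j}{1-\mu_j}\Bigr)\|(I-P_r)b\|_2\|U_0\|_2\\
  &\le C\exp\Bigl(-\widetilde c\tau\Bigl[s(r+1)^{2/d}+\frac d{d+2}\,r^{1+2/d}\Bigr]\Bigr)\|b\|_2\|U_0\|_2,
\end{split}
\end{equation}
where $C=\prod_{j\ge1}\bigl(1-e^{-\widetilde c\tau j^{2/d}}\bigr)^{-1}$ is finite and depends only on $\widetilde c\tau$ and $d$.
\end{corollary}

\begin{proof}
Because $q_r(\mu_j)=0$ for $j\le r$, the sequence $k\mapsto v_k$ obeys the recurrence in~\eqref{eq:rollout}, and so does $k\mapsto a^{(k)}=Y^{-T}v_k$. Moreover, $v_0,\ldots,v_{r-1}$ are the columns of $Y^T$, so $a_\ell^{(k)}=\delta_{k\ell}$ for $k<r$. The sequences $\widehat y_{s+k}$ and $\sum_\ell a_\ell^{(k)}y_{s+\ell}$ thus share their recurrence and their first $r$ values, and hence coincide. It follows that
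\[
  y_{s+k}-\widehat y_{s+k}=U_0^T\Phi_\tau^sq_k(\Phi_\tau)b.
\]
This is zero for $k<r$. For $k\ge r$, Lemma~\ref{lem:max} bounds its absolute value by $\gamma_{r,k}\,\mu_{r+1}^s\|(I-P_r)b\|_2\|U_0\|_2$. Summing over $k$, with~\eqref{eq:gamma} and~\eqref{eq:generating} at $t=1$, gives the first inequality. The second follows from~\eqref{eq:growth} and
\[
  \sum_{j=1}^rj^{2/d}\ge\int_0^rx^{2/d}\,dx=\frac d{d+2}\,r^{1+2/d}.
\]
Finally, $C<\infty$ because $\sum_{j\ge1}e^{-\widetilde c\tau j^{2/d}}$ converges.
\end{proof}

\begin{remark}[Scope of the estimate]
For fixed $\widetilde c\tau$ and $d$, the bound~\eqref{eq:total} decays faster than exponentially in $r$, even with no smoothing ($s=0$). Relative to $\|b\|_2\|U_0\|_2$, it is independent of the mesh and of the gaps between eigenvalues. The unscaled norm $\|U_0\|_2$ may itself grow under refinement, and $C$ is large when $\widetilde c\tau$ is small. The estimate does not cover rounding errors, noisy data, or coefficients fitted by least squares.
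\end{remark}

\section{Summary}

For symmetric positive-definite diffusion matrices with Weyl-type eigenvalue growth, the smoothed Krylov estimate of Han, Xiu, and Zikatanov follows from the single computation~\eqref{eq:residual}. The argument retains their constants and applies to every observation vector. The polynomial in that computation also identifies the delay coefficients and yields a smaller constant. When the recurrence uses these coefficients and starts from exact observations, it controls the accumulated prediction error as well.

\end{document}
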